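# Online Active Regression Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $\ell_p$ regression on a stream in which the learner sees every point but pays for each label. Points and labels are chosen by an adversary who watches the queries. Let $D\asymp d\log(n\kappa)$, where $d$ is the dimension, $n$ the length of the stream, and $\kappa\ge n$ a bound on its online condition number. We show that a $(1+\varepsilon)$-approximate least squares solution with confidence $1-\delta$ takes $\Theta(\varepsilon^{-1}D\log\frac{D}{\varepsilon\delta})$ labels. At constant confidence, the last logarithm is unnecessary on streams fixed in advance. The same upper bound holds for $1<p<2$, and it holds with $\varepsilon^{-2}$ for $p=1$. Both are optimal up to constants when $1/\varepsilon$ is at most polynomial in $D/\delta$. For $p>2$ we match the offline rate up to logarithmic factors.

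The main tool is a PAC-Bayesian inequality for importance-weighted sums of functions of residuals. It remains valid when both the geometry of the problem and its optimum are determined by the sampling process.

**Index Terms**—Active learning, adversarial robustness, Lewis weights, martingales, PAC-Bayesian bounds.

## I. Introduction

Active regression is a basic model of learning with expensive labels. The learner sees $n$ points in $\mathbb R^d$, queries a few labels, and must return a linear predictor whose $\ell_p$ loss on all points is within a factor $1+\varepsilon$ of the best. Nothing is assumed about the labels. When all points are available at once, the number of queries is known up to logarithmic factors. It is $d/\varepsilon^2$ for $p=1$ [1], [2], $d/\varepsilon$ for $1<p\le2$ [3], [4], and $d^{p/2}/\varepsilon^{p-1}$ for $p>2$ [5]. Chen, Li, and Sun [6] introduced the online problem, in which a label can be queried only when its point arrives. They obtained comparable bounds for $1\le p\le2$ on streams that are fixed in advance.

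A stream may instead react to the learner, for instance when examples are submitted by users who know which earlier ones were inspected. Whether online importance sampling stays efficient on such streams is the subject of [7]–[10]. These works construct embeddings and coresets, and to our knowledge the label complexity of regression has remained open. We give upper bounds for every $p\ge1$, and lower bounds for $1\le p\le2$ that apply to all learners.

Adaptivity creates two difficulties. First, the standard estimator fails. Take least squares with all points equal to $1$, and query label $t$ with probability about $\alpha/t$. After $n/2$ zero labels, the adversary sends $1,2,4,\dots$ until a label $Y$ is queried, and then ends the stream. The importance-weighted mean is typically of order $Y/\alpha$, and its loss exceeds the optimum by a factor of order $n/\alpha^2$.

Second, the standard analysis fails. It bounds an empirical process in a neighborhood of the optimum, and here both the optimum and the shape of the neighborhood depend on the sampling coins. Kenneth-Mordoch and Sapir [9] identify the random shape as the obstacle to symmetrization. A union bound over a fixed net avoids it, but costs another factor of $d$.

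We address the second difficulty with the change of measure technique for martingales of Seldin et al. [11]. Gaussian posteriors [12] and chained PAC-Bayesian bounds [13] are also established tools. The new ingredient is the space that carries the prior. We index the martingales by noise sequences that drive a cascade of online least squares estimators. The prior on the noise is fixed, yet the estimators follow the evolving geometry. For $p<2$, steering them toward a predictor has a cost governed by the loss of that predictor, and the dimension enters only through a logarithm.

We address the first difficulty with a Huber-type loss [14], whose scale is chosen in the manner of Lepski [15]. For $p=2$ we obtain the sharp bound from a separate estimator, which combines doubly robust imputation [16] with a median [17].

## II. Main Results

We begin with the model and the sampling rule. We then state the concentration inequality and the bounds on label complexity. Proofs are deferred to the appendices. The notation $\lesssim$ hides factors that depend only on $p$, and $\varepsilon,\delta\in(0,1/2]$.

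### A. The Model and the Sampling Rule

In round $t=1,\dots,n$ the adversary chooses $(a_t,b_t)\in\mathbb R^d\times\mathbb R$ with knowledge of the whole past. The learner sees $a_t$ and decides irrevocably whether to query $b_t$. Let $A_t$ have rows $a_1,\dots,a_t$, and put
$$L_t(x)=\sum_{i\le t}|\langle a_i,x\rangle-b_i|^p,\qquad L_t^*=\min_xL_t(x).$$
Let $x_t^*$ be the minimizer of least norm.

The labels are arbitrary reals. The only restriction on the points is $\|A_n\|\max_t\|A_t^+\|\le\kappa$, where $\kappa\ge1$ and $^+$ denotes the pseudoinverse. The learner knows $n$ and $\kappa$. We set
$$D=2d\log_2(2n\kappa),\qquad R=D^{\max\{0,\,1/2-1/p\}}.$$

We use the online Lewis weights of Woodruff and Yasuda [18], bounded below by $1/n$. Start from $M_0=0$. Let $\tau_t=a_t^\top M_{t-1}^+a_t$ if $a_t$ is in the range of $M_{t-1}$, and $\tau_t=\infty$ otherwise. Define
$$w_t=\min\{1,\max\{\tau_t^{p/2},1/n\}\},\qquad (u_t,y_t)=w_t^{-1/p}(a_t,b_t),\qquad M_t=M_{t-1}+w_tu_tu_t^\top .$$
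Then $L_t(x)=\sum_{i\le t}w_i|\langle u_i,x\rangle-y_i|^p$. The following properties are essentially from [18].

**Lemma 1.** *On every stream:*

1. *$\langle u_t,x\rangle^2\le x^\top M_tx$ for all $x$, and hence $u_t^\top M_t^+u_t\le1$;*
2. *$\sum_{t\le n}w_t\le D$;*
3. *$\max_{i\le t}|\langle u_i,x\rangle|\le R\|A_tx\|_p$ for all $x$.*

Given an oversampling factor $\alpha\ge2$, the learner draws a fresh coin $\xi_t\in\{0,1\}$ with mean $q_t=\min\{1,\alpha w_t\}$, and queries $b_t$ if $\xi_t=1$. Write
$$\tilde w_t=w_t\xi_t/q_t,\qquad \eta_t=\tilde w_t-w_t,\qquad \omega_t=\eta_t+3w_t .$$
A quantity is *predictable* if it is determined before $\xi_t$ is drawn, and $\mathbb E_t$ is the conditional expectation at that moment. In particular, $b_t$ and $L_t^*$ are predictable, although the learner may never see them. We have
$$\mathbb E_t\eta_t=0,\qquad|\eta_t|\le\min\{1/\alpha,\omega_t\},\qquad\mathbb E_t\eta_t^2\le w_t/\alpha,\qquad\eta_t^2+\mathbb E_t\eta_t^2\le\omega_t/\alpha.\tag{1}$$

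### B. An Inequality for Sequences of Residuals

Let $z_t,o_t\in\mathbb R^2$ be predictable, and let $\theta\ge1$. Call $v_1,\dots,v_t$ *admissible* if, for some $X\in\mathbb R^{2\times d}$,
$$v_i=Xu_i-z_i\quad\text{and}\quad\|v_i-o_i\|_\infty\le\theta\qquad\text{for all }i\le t.$$
Let $S_\theta$ apply the soft threshold $r\mapsto\operatorname{sign}(r)(|r|-\theta)_+$ to each coordinate, and put $v_i^0=S_\theta(o_i)$.

Fix an integer $J\ge1$, and let $\theta_k=2^{-k}\theta$ and $\bar p=\min\{p,2\}$. Let $\mathcal N_k(v)$ be the box of points $v'$ such that $\|v'-v\|_\infty\le2\theta_k$ and each coordinate of $v'$ lies between zero and that of $v$. For $F:\mathbb R^2\to\mathbb R$ define
$$V_F(v)=\sum_{k=0}^J\theta_k^{-\bar p}\sup_{v'\in\mathcal N_k(v)}|F(v')-F(v)|^2,\qquad U(v)=\sum_{k=0}^J\theta_k^{\bar p-2}\min\{\|v\|,\theta_k\}^2 .$$

**Theorem 2.** *Let $F$ be $\Gamma$-Lipschitz, let $\Gamma,\lambda\ge1$, and let $2^J\ge\alpha D\Gamma\theta$. With probability at least $1-\delta$, for all $t\le n$ and all admissible $v_1,\dots,v_t$,*
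$$\Big|\sum_{i\le t}\eta_i\big(F(v_i)-F(v_i^0)\big)\Big|\lesssim\frac\lambda\alpha\sum_{i\le t}\omega_i\Big(V_F(v_i)+\frac1D\Big)+\frac1\lambda\Big(J\sum_{i\le t}w_iU(v_i)+\theta^{\bar p}\ln\frac{2J}\delta\Big).$$

For $p<2$ we have $U(v)\lesssim\|v\|^p$. The complexity term is then the $\ell_p$ loss of $X$, multiplied by a single logarithm.

### C. Bounds on the Label Complexity

**Theorem 3 (Upper Bound).** *For every $p\ge1$ there is a learner that queries $Q$ labels, where*
$$Q\lesssim\begin{cases}\varepsilon^{-2}D\ln\frac D{\varepsilon\delta},&p=1,\\[2pt]\varepsilon^{-1}D\ln\frac D{\varepsilon\delta},&1<p\le2,\\[2pt]\varepsilon^{1-p}D^{p/2}\ln^3\frac D{\varepsilon\delta},&p>2,\end{cases}$$
*and has the following guarantee against every adaptive adversary. With probability at least $1-\delta$, its outputs satisfy $L_t(\hat x_t)\le(1+\varepsilon)L_t^*$ for all $t\le n$.*

We describe the two learners up to a rescaling of $\varepsilon$ and $\delta$ by constants. Both stop querying if their budget is exhausted.

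*The learner for $p\ne2$.* Let $s=1$ if $p=1$, $s=\varepsilon^{1/2}$ if $1<p<2$, and $s=\varepsilon^{1/p}$ if $p>2$. For constants $C_1,C_2\ge2$ depending on $p$, put $T=C_1sR/\varepsilon$. Take the smallest $\alpha\ge2$ such that
$$\alpha\ge C_2\,\chi^2\ell\,T^{\max\{p,2\}},\qquad\text{where }\ \ell=\ln\frac{\alpha D}\delta,\quad\chi=\begin{cases}1,&p<2,\\\ell,&p>2.\end{cases}\tag{2}$$
Let $h$ be the convex function with $h(0)=0$ and $h'(r)=p\operatorname{sign}(r)\min\{|r|,T\}^{p-1}$. For each *scale* $\Lambda\in\{2^j:j\in\mathbb Z\}$, and for $x$ in the row space of $A_t$, define
$$\tilde L_{t,\Lambda}(x)=\Lambda\sum_{i\le t}\tilde w_i\,h\Big(\frac{\langle u_i,x\rangle-y_i}{\Lambda^{1/p}}\Big),\qquad\mathcal S_{t,\Lambda}=\{x:\tilde L_{t,\Lambda}(x)\le\inf\tilde L_{t,\Lambda}+\varepsilon\Lambda\}.$$
These convex sets depend only on queried labels. The output $\hat x_t$ is any point common to all the nonempty sets of the form $\bigcap_{\Lambda'\ge\Lambda}\mathcal S_{t,\Lambda'}$. If there is no such point, the output is zero.

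*The learner for $p=2$.* Run $K\asymp\ln\frac D{\varepsilon\delta}$ copies of the sampling rule, with independent coins and $\alpha=1080/\varepsilon$. Each copy starts from $x_0=0$ and computes
$$\hat b_t=\langle a_t,x_{t-1}\rangle+\frac{\xi_t}{q_t}\big(b_t-\langle a_t,x_{t-1}\rangle\big),\qquad x_t=M_t^+\sum_{i\le t}a_i\hat b_i.\tag{3}$$
Around each of the $K$ estimates, take the smallest ball in the seminorm $\|x\|_t=\|A_tx\|_2$ that contains more than half of them. The output is the center with the smallest radius.

The lower bound holds under weaker demands on the learner. Accuracy is required only in round $n$, and the adversary observes only which labels were queried.

**Theorem 4 (Lower Bound).** *For $1\le p\le2$ let*
$$Q^*=\begin{cases}\varepsilon^{-2}D\ln\frac D\delta,&p=1,\\[2pt]\varepsilon^{-1}D\ln\frac D\delta,&1<p<2,\\[2pt]\varepsilon^{-1}D\ln\frac D{\varepsilon\delta},&p=2.\end{cases}$$
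*There are $\varepsilon_0,C>0$, depending only on $p$, for which the following holds whenever $\varepsilon\le\varepsilon_0$, $\delta\le1/32$, and $\kappa\ge n\ge CQ^*$. If a learner achieves $L_n(\hat x_n)\le(1+\varepsilon)L_n^*$ with probability at least $1-\delta$ against every adaptive adversary, then against some adversary it queries $\gtrsim Q^*$ labels in expectation.*

**Corollary 5.** *In the range of Theorem 4, the label complexity against adaptive adversaries is $\Theta(Q^*)$ for $p=2$. It is also $\Theta(Q^*)$ for $1\le p<2$ whenever $\ln\frac1\varepsilon=O(\ln\frac D\delta)$.*

## III. Comparison with Earlier Results

We first record two known martingale inequalities in the form that we need. We then compare our bounds with those for fixed streams and with earlier work on robust sampling.

### A. Background

The first lemma is a PAC-Bayesian inequality for martingales [11]. This version uses the supermartingale of Bercu and Touati [19], as in Haddouche and Guedj [20].

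**Lemma 6.** *Let $\pi$ be a fixed distribution, and let $f_t(g)$ be jointly measurable and predictable for each $g$. With probability at least $1-\delta$, for all $t$ and all distributions $\rho$ under which $f_1,\dots,f_t$ are square integrable,*
$$\sum_{i\le t}\eta_i\,\mathbb E_\rho f_i\le\frac1{2\alpha}\sum_{i\le t}\omega_i\,\mathbb E_\rho f_i^2+\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta .$$

The second is a Bernstein-type bound for a single martingale.

**Lemma 7.** *Let $f_t\in[0,\bar f]$ be predictable. With probability at least $1-\delta$, for all $t$,*
$$\sum_{i\le t}\eta_if_i\le\sum_{i\le t}w_if_i+\frac{\bar f}\alpha\ln\frac1\delta .$$

### B. Comparison

*Fixed streams.* For $1<p\le2$, the bound of [6] is $\tilde O(D/\varepsilon)$. Theorem 3 attains this rate on adaptive streams, for all prefixes at once, with one logarithmic factor. For $p>2$ it matches the offline rate of [5] up to factors polylogarithmic in $n$, $\kappa$, $d$, $1/\varepsilon$, and $1/\delta$.

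For $p=2$ the two models are provably different. On a fixed stream, Lemma 10 and Markov's inequality show that one copy of (3) with $\alpha=64/\varepsilon$ succeeds in round $n$ with probability at least $31/32$. It uses at most $64D/\varepsilon$ labels in expectation. At the same confidence, an adaptive adversary forces order $\varepsilon^{-1}D\ln(D/\varepsilon)$ labels.

*Adaptive streams.* The online $\ell_p$ embeddings of [9], which improve on [7] and extend [8], keep about $d$ times more rows than is needed on fixed streams. Goranci et al. [10] remove this factor for $p=2$, using a matrix martingale inequality with an evolving normalization. An embedding solves regression when it is applied to the rows $(a_t,b_t)$, but its sampling probabilities then depend on every label. Our probabilities depend on the points alone. For $1<p\le2$ we also obtain the rate $1/\varepsilon$, whereas these embeddings use $1/\varepsilon^2$.

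## IV. Discussion

We have shown that online active regression retains its dependence on the dimension and the accuracy when the stream reacts to the learner. For least squares the label complexity is determined up to a constant, and adaptivity costs a logarithm. The adversary that imposes this cost only chooses when to stop the stream. By Theorem 3, control over all future points and labels gives it at most a constant factor more.

Several points remain open. For $1\le p<2$ our bounds differ when $\varepsilon$ is superpolynomially small, and the constants are not uniform as $p$ approaches $1$ or $2$. For $p>2$ we have not determined the logarithmic factors. We make no claim about running time for $p\ne2$. Finally, the lower bound uses labels of rapidly increasing magnitude, so restricting their range may reduce the label complexity.

## Appendix A: Proof of the Inequality for Residuals

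*Proof of Theorem 2.* Let $\pi$ be the law of independent standard Gaussian vectors $g_i^k\in\mathbb R^2$, for $i\le n$ and $1\le k\le J$. Put $\sigma^2=1/(8J)$. Starting from $v_i^0$, define
$$\hat X_i^k=\sum_{j\le i}\Big(w_j(z_j+v_j^{k-1})+\sigma\theta_k\sqrt{w_j}\,g_j^k\Big)u_j^\top M_i^+,\qquad v_i^k=S_{\theta_k}\big(\hat X_i^ku_i-z_i\big).$$
For each fixed $g$, the vector $v_i^k$ is predictable. Apply Lemma 6, with failure probability $\delta/(2J)$, to each of the $2J$ sequences
$$f_i=\pm\lambda\theta_k^{-\bar p}\big(F(v_i^k)-F(v_i^{k-1})\big).$$
Fix a realization of the stream and the coins on which all these inequalities hold. Also fix $t$ and an admissible sequence with matrix $X$. All remaining expectations are over $g$.

*The posterior.* Let $\gamma_i^k$ be independent standard Gaussian vectors. Generate the levels in increasing order by
$$g_i^k=\gamma_i^k+\frac{\sqrt{w_i}}{\sigma\theta_k}\big(v_i-v_i^{k-1}\big)\quad(i\le t),\qquad g_i^k=\gamma_i^k\quad(i>t).$$
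Let $\rho_k$ be the law obtained by shifting only levels $1,\dots,k$. The shift at each level depends only on earlier levels. The chain rule therefore gives
$$\mathrm{KL}(\rho_k\|\pi)=\sum_{j\le k}I_j,\qquad I_j=\frac{4J}{\theta_j^2}\sum_{i\le t}w_i\,\mathbb E\|v_i-v_i^{j-1}\|^2.$$

After the shift, the bracket in the definition of $\hat X_i^k$ equals $w_jXu_j+\sigma\theta_k\sqrt{w_j}\gamma_j^k$. Since $M_iM_i^+u_i=u_i$, we obtain
$$v_i^k=S_{\theta_k}(v_i+\theta_k\zeta)\qquad(i\le t),$$
where the coordinates of $\zeta$ are centered Gaussian with variance $\sigma^2u_i^\top M_i^+u_i\le\sigma^2$.

If $\|\zeta\|_\infty\le1$, this point lies in $\mathcal N_k(v_i)$. In general, $S_{\theta_k}$ is $1$-Lipschitz, and each coordinate $\zeta'$ of $\zeta$ satisfies
$$\mathbb E(|\zeta'|-1)_+^2\le\int_0^\infty4x\,e^{-(1+x^2)/(2\sigma^2)}\,dx=\frac{e^{-4J}}{2J}.$$
Hence
$$\mathbb E\operatorname{dist}\big(v_i^k,\mathcal N_k(v_i)\big)^2\le\theta_k^2\,4^{-J}/J.\tag{4}$$
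This also holds for $k=0$, because admissibility gives $v_i^0\in\mathcal N_0(v_i)$.

*Summing the levels.* Use $\rho_k$ in the inequalities for level $k$, multiply by $\theta_k^{\bar p}/\lambda$, and sum over $k$. This bounds $|\sum_{i\le t}\eta_i(\mathbb EF(v_i^J)-F(v_i^0))|$ by
$$\frac\lambda{2\alpha}\sum_{i\le t}\omega_i\sum_{k=1}^J\theta_k^{-\bar p}\,\mathbb E\big(F(v_i^k)-F(v_i^{k-1})\big)^2+\frac1\lambda\sum_{k=1}^J\theta_k^{\bar p}\Big(\mathrm{KL}(\rho_k\|\pi)+\ln\frac{2J}\delta\Big).$$

In the first term, compare both values of $F$ with $F(v_i)$ and use (4). The sum over $k$ is at most a constant times
$$V_F(v_i)+\Gamma^2\theta^24^{-J}\le V_F(v_i)+1/D.$$

For the second term, (4) gives $\mathbb E\|v_i-v_i^{j-1}\|^2\lesssim\min\{\|v_i\|,\theta_j\}^2+\theta_j^24^{-J}/J$. Since $\bar p\ge1$ and $\sum_iw_i\le D\le4^J$,
$$\sum_k\theta_k^{\bar p}\,\mathrm{KL}(\rho_k\|\pi)\le2\sum_j\theta_j^{\bar p}I_j\lesssim J\sum_{i\le t}w_iU(v_i)+\theta^{\bar p}.$$

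Finally, $\mathbb E|F(v_i)-F(v_i^J)|\lesssim\Gamma\theta_J\le\lambda/(\alpha D)$ and $|\eta_i|\le\omega_i$. Adding this remainder proves the theorem. ∎

## Appendix B: Proof of the Upper Bound for $p\ne2$

Implied constants in this appendix do not depend on $C_1$ or $C_2$. Put $P=T^{\max\{p-2,0\}}$, so that (2) reads $\alpha\ge C_2\chi^2\ell PT^2$. The definitions imply
$$T\ge R\ge1,\qquad sT\ge1,\qquad\varepsilon\le s^2,\qquad\alpha\ge C_2\ell\max\{T^p,s^{-2},\varepsilon^{-1}\}.\tag{5}$$

For $p<2$ let $B(r,\Delta)=\Delta^2(|r|+|\Delta|)^{p-2}$, with $B(0,0)=0$. Then $B\le|\Delta|^p$, and differentiation gives, almost everywhere,
$$\|\nabla B(r,\Delta)\|\lesssim|\Delta|(|r|+|\Delta|)^{p-2}\le|\Delta|^{p-1}.\tag{6}$$

We first treat a single scale.

**Lemma 8.** *Let $y_t'$ be predictable, let $C_0\ge1$ depend only on $p$, let $\ln(1/\delta')\lesssim\ell$, and let $C_2$ be large enough. With probability at least $1-\delta'$, the following holds for all $t$ and all $x,x'\in\mathbb R^d$. Write $r_i=\langle u_i,x\rangle-y_i'$ and $\Delta_i=\langle u_i,x'\rangle$. If*
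$$\sum_{i\le t}w_i|r_i|^p\le C_0,\qquad\sum_{i\le t}w_i|\Delta_i|^p\le C_0s^p,\qquad\sum_{i\le t}w_iB(r_i,\Delta_i)\le C_0s^2,\tag{7}$$
*where the last condition is imposed only for $p<2$, then*
$$\Big|\sum_{i\le t}\eta_i\big(h(r_i+\Delta_i)-h(r_i)\big)\Big|\lesssim\frac\varepsilon{\sqrt{C_2}}.$$

*Proof.* Put $e_i=\Delta_i/s$ and $v_i=(r_i,e_i)$. Let $x_i^\circ$ be the least norm minimizer of the $\ell_p$ loss on the first $i$ rounds with labels $y'$. Set
$$z_i=(y_i',0),\qquad o_i=(\langle u_i,x_i^\circ\rangle-y_i',\,0),\qquad\theta=2C_0R.$$
On that prefix both $x$ and $x_i^\circ$ have loss at most $C_0$, so $\|A_i(x-x_i^\circ)\|_p\le2C_0$. Part 3 of Lemma 1, applied to $x-x_i^\circ$ and to $x'/s$, shows that $(v_i)$ is admissible.

For $v=(r,e)$ write $\Delta=se$ and $m=\min\{|r|+|e|,T\}$. We use three functions:
$$G=m^p,\qquad H=\frac{B(r,\Delta)}{s^2},\qquad F=\frac{h(r+\Delta)-h(r)}s.$$
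For $p>2$ we set $H=0$. In $H$ we clip $e$ to $[-\theta,\theta]$, which changes nothing on the boxes of admissible points. By (5) and (6), all three functions are $O(\alpha)$-Lipschitz. We may therefore take $J\lesssim\ell$ in Theorem 2.

For $p<2$ and $a\ge0$, geometric summation gives
$$\sum_k\theta_k^{-p}\min\{a,\theta_k\}^2\lesssim a^{2-p},\qquad U(v)\lesssim\|v\|^p.\tag{8}$$
For $p>2$ we have $U(v)\lesssim\ell\|v\|^2$, and Hölder's inequality gives $\sum_iw_i\|v_i\|^2\lesssim R^2$. Lemma 7 with $f\equiv1$ gives $\sum_i\omega_i\lesssim D$. Thus, for $\Phi\in\{F,G,H\}$ and a fixed $\lambda\ge1$, Theorem 2 yields
$$\Big|\sum_i\eta_i\big(\Phi(v_i)-\Phi(v_i^0)\big)\Big|\lesssim\frac\lambda\alpha\Big(1+\sum_i\omega_iV_\Phi(v_i)\Big)+\frac{\chi\ell R^2}\lambda.\tag{9}$$
We use (9) three times and Lemma 7 twice, each with failure probability $\delta'/5$.

*Oscillations.* We claim that, for $|e|\le\theta$,
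$$V_G\lesssim\chi PG,\qquad V_H\lesssim H/s^2,\qquad V_F\lesssim\chi PG+H.\tag{10}$$

On $\mathcal N_k(v)$, the function $G$ changes by $O(m^{p-1}\min\{m,\theta_k\})$. For $p<2$, (8) gives $V_G\lesssim m^p$. For $p>2$ we get $V_G\lesssim Jm^{2p-2}\lesssim\chi PG$.

For $H$, let $p<2$ and $\mu=|r|+|\Delta|$. The change of $B$ on the box is
$$O\big(|\Delta|\mu^{p-2}\min\{\mu,\theta_k\}\big).\tag{11}$$
If $\theta_k\le\mu/8$, this follows from (6), since $|r'|+|\Delta'|\ge\mu/2$ throughout the box. Otherwise it follows from $0\le B\le|\Delta|^p\le|\Delta|\mu^{p-1}$ on the box. Now (8) gives $V_H\lesssim B/s^4=H/s^2$.

For $F$, change one coordinate at a time. Note that $|e|\lesssim m$, because $\theta\lesssim T$. On the box $|\partial_eF|\le pm^{p-1}$, so changing $e$ obeys the same bound as $G$. If $p>2$, then $|\partial_rF|\lesssim|e|m^{p-2}\lesssim m^{p-1}$, and changing $r$ also contributes $O(\chi PG)$.

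If $p<2$, we use
$$|h'(a)-h'(b)|\lesssim|a-b|(|a|+|b|)^{p-2}.$$
This follows from the mean value theorem when $a/b\in[1/2,2]$, and from $|a-b|\gtrsim|a|+|b|$ otherwise. For $\theta_k\le\mu/8$, it shows that changing $r$ alters $sF$ by at most (11). For $\theta_k>\mu/8$ the same bound follows from $|sF|\le p|\Delta|\mu^{p-1}$ on the box. By (8), the contribution to $V_F$ is $O(B/s^2)=O(H)$. This proves (10).

*Sampled sums.* The values $G(v_i^0)$ are predictable and at most $\min\{T^p,G(v_i)\}$. Lemma 7, (5), and (7) give $\sum_i\eta_iG(v_i^0)\lesssim1$. Apply (9) to $G$ with $\lambda=c\alpha/(\chi P)$, for a small constant $c$. Since $\omega_i=\eta_i+3w_i$,
$$\sum_i\omega_iG(v_i)\le\frac12\sum_i\omega_iG(v_i)+O\Big(1+\frac{\chi^2\ell PR^2}\alpha\Big).$$
Hence $\sum_i\omega_iG(v_i)\lesssim1$.

For $p<2$, apply (9) to $H$ with $\lambda=c\alpha s^2$. Since $H(v_i^0)=0$, the same argument gives
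$$\sum_i\omega_iH(v_i)\lesssim1+\frac{\ell}{\alpha s^2}\lesssim1.$$
Both choices of $\lambda$ are at least $1$ when $C_2\ge1/c$.

Finally, $F(v_i^0)=0$, and we now know that $\sum_i\omega_iV_F(v_i)\lesssim\chi P$. Taking $\lambda=R\sqrt{\alpha\ell/P}\ge1$ in (9) yields
$$s\Big|\sum_i\eta_iF(v_i)\Big|\lesssim s\chi R\sqrt{\frac{P\ell}\alpha}\le\frac{sR}{T\sqrt{C_2}}\le\frac\varepsilon{\sqrt{C_2}}.\qquad∎$$

There are infinitely many scales, and the adversary chooses which ones matter. The following construction, also used in Appendix C, reduces them to a short predictable list.

Fix $\beta>0$. Let $c_0=0$, and let $c_1<c_2<\cdots$ be the rounds at which $\lfloor\beta^{-1}\sum_{i\le t}w_i\rfloor$ increases. Set $c_g=\infty$ when there is no $g$-th such round. The $g$-th *gap* consists of the rounds strictly between $c_{g-1}$ and $c_g$. There are at most $D/\beta+1$ gaps, each has total weight less than $\beta$, and membership in each is predictable.

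Let $\Lambda_{g,j}$ be the $j$-th smallest scale that is at least $L^*_{c_g}$. If $c_g=\infty$ or $L^*_{c_g}=0$, set $\Lambda_{g,j}=1$.

Given $\nu\in(0,1)$, a round $t$, and a scale $\Lambda\ge L_t^*$, choose the largest $g$ such that
$$c_{g-1}\le t\quad\text{and}\quad L^*_{c_{g-1}}\le\nu\Lambda,\tag{12}$$
with the conventions $L_0^*=0$ and $x_0^*=0$. If $c_g\le t$, then $\nu\Lambda<L^*_{c_g}\le\Lambda$. Consequently,
$$c_g>t\qquad\text{or}\qquad\Lambda=\Lambda_{g,j}\ \text{ for some }j\le1+\log_2(1/\nu).\tag{13}$$

**Lemma 9.** *For suitable $C_1,C_2$, with probability at least $1-\delta$ we have $\sum_i\omega_i\lesssim D$, and*
$$\big|\tilde L_{t,\Lambda}(x)-\tilde L_{t,\Lambda}(x_t^*)-\big(L_t(x)-L_t^*\big)\big|\le\varepsilon\Lambda$$
*for all $t$, all scales $\Lambda\ge L_t^*$, and all $x$ with $L_t(x)\le L_t^*+4\varepsilon\Lambda$.*

*Proof.* Take $\beta=1/\alpha$ and $\nu=(\varepsilon/(\alpha D))^p/n$. For $g\le\alpha D+1$ and $j\le1+\log_2(1/\nu)$, define predictable labels
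$$y_i^{g,j}=\begin{cases}0,&i<c_g,\\\Lambda_{g,j}^{-1/p}\big(y_i-\langle u_i,x^*_{c_{g-1}}\rangle\big),&i\ge c_g.\end{cases}$$
Apply Lemma 8 to each of these sequences. Apply Lemma 7 to $f\equiv1$ and to the indicator of each gap. There are $O((\alpha D)^2)$ applications, so each can be given a failure probability $\delta'$ with $\ln(1/\delta')\lesssim\ell$. On the resulting event,
$$\sum_i\omega_i\lesssim D,\qquad\sum_{i\in\text{gap}}\omega_i\lesssim\ell/\alpha\quad\text{for every gap}.\tag{14}$$

Fix $t,\Lambda,x$ as in the statement. Dividing labels and parameters by $\Lambda^{1/p}$, we compute as if $\Lambda=1$. Write
$$r_i=\langle u_i,x_t^*\rangle-y_i,\qquad\Delta_i=\langle u_i,x-x_t^*\rangle,\qquad\mu_i=|r_i|+|\Delta_i|.$$
The triangle inequality gives $\sum_{i\le t}w_i\mu_i^p\lesssim1$.

*Step 1: localization.* We verify (7) for $(r_i,\Delta_i)$ by the strong convexity argument familiar from the offline problem [4]. For $p=1$ it is immediate, since $s=1$ and $B\le|\Delta|$. For $p>1$, the gradient of $L_t$ vanishes at $x_t^*$, so Taylor's formula gives
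$$4\varepsilon\ge L_t(x)-L_t^*=p(p-1)\sum_{i\le t}w_i\Delta_i^2\int_0^1(1-z)|r_i+z\Delta_i|^{p-2}\,dz.$$

If $p>2$, the integral is $\gtrsim|\Delta_i|^{p-2}$, because $|r_i+z\Delta_i|\ge|\Delta_i|/8$ on at least half of $[0,1/2]$. Hence $\sum_iw_i|\Delta_i|^p\lesssim s^p$.

If $p<2$, the integral is at least $\mu_i^{p-2}/2$. Hence $\sum_iw_iB(r_i,\Delta_i)\lesssim s^2$, and Hölder's inequality gives
$$\sum_iw_i|\Delta_i|^p\le\Big(\sum_iw_iB(r_i,\Delta_i)\Big)^{p/2}\Big(\sum_iw_i\mu_i^p\Big)^{1-p/2}\lesssim s^p.$$
In all cases, Lemma 1 now gives $\max_{i\le t}|\Delta_i|\lesssim sR=\varepsilon T/C_1$.

*Step 2: the bias of $h$.* The function $\psi(r)=|r|^p-h(r)$ satisfies $|\psi'(r)|\le p|r|^p/T$. Therefore
$$\Big|\sum_{i\le t}w_i\big(\psi(r_i+\Delta_i)-\psi(r_i)\big)\Big|\le\frac pT\max_i|\Delta_i|\sum_iw_i\mu_i^p\lesssim\frac\varepsilon{C_1}.$$
Choose $C_1$ so that this is at most $\varepsilon/2$. It remains to show that
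$$\Big|\sum_{i\le t}\eta_i\big(h(r_i+\Delta_i)-h(r_i)\big)\Big|\le\varepsilon/2.\tag{15}$$

*Step 3: passing to a listed sequence.* Choose $g$ by (12) and $j$ by (13), with $j=1$ if $c_g>t$. Let
$$r_i'=\langle u_i,x_t^*-x^*_{c_{g-1}}\rangle-y_i^{g,j}.$$
For $c_g\le i\le t$ we have $r_i'=r_i$. For $i\le c_{g-1}$, the difference $r_i-r_i'$ is a residual of $x^*_{c_{g-1}}$. Since $w_i\ge1/n$,
$$|r_i-r_i'|\le(n\nu)^{1/p}=\frac\varepsilon{\alpha D}\qquad(i\le c_{g-1}).\tag{16}$$
The remaining rounds belong to the $g$-th gap.

We check (7) for $(r_i',\Delta_i)$. Let $Z$ be the sum of $w_i|r_i'|^p$ over $i\le\min\{t,c_g-1\}$. Rounds $i\le c_{g-1}$ contribute at most $2^p$. By part 3 of Lemma 1, the gap contributes at most $R^pZ/\alpha\le Z/2$. Hence $Z\le2^{p+1}$, which gives the first condition. The second condition is unchanged.

For the third condition, let $p<2$. By (6) and (16), replacing $r_i$ by $r_i'$ in the rounds $i\le c_{g-1}$ adds $O(\varepsilon)$ to $\sum_iw_iB$. The gap contributes $O(1/\alpha)$, since $B\le|\Delta_i|^p\lesssim1$. Both terms are $O(s^2)$ by (5).

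Thus (7) holds with a constant $C_0$ depending only on $p$. Lemma 8 bounds the sum in (15), with $r_i'$ in place of $r_i$, by $O(\varepsilon/\sqrt{C_2})$. The function $h$ is $pT^{p-1}$-Lipschitz. By (14) and (16), restoring $r_i$ changes the sum by at most a constant times
$$D\,T^{p-1}\frac\varepsilon{\alpha D}+\frac\ell\alpha\,T^{p-1}\varepsilon T\lesssim\frac\varepsilon{C_2}.$$
Taking $C_2$ large proves (15). ∎

*Proof of Theorem 3 for $p\ne2$.* Work on the event of Lemma 9. Fix $t$ and a scale $\Lambda\ge L_t^*$. Let $\mathcal C$ be the compact set of points in the row space of $A_t$ with $L_t(x)\le L_t^*+4\varepsilon\Lambda$.

The convex function $\tilde L_{t,\Lambda}-\tilde L_{t,\Lambda}(x_t^*)$ is at least $-\varepsilon\Lambda$ on $\mathcal C$, and at least $3\varepsilon\Lambda$ on its boundary. It vanishes at $x_t^*$, so it is also at least $3\varepsilon\Lambda$ outside $\mathcal C$. Therefore
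$$x_t^*\in\mathcal S_{t,\Lambda}\subseteq\mathcal C.$$

The intersections that define $\hat x_t$ are thus nested and compact, and they are nonempty for every $\Lambda\ge L_t^*$. So the nonempty ones have a common point, and $\hat x_t$ lies in $\mathcal S_{t,\Lambda}$ for every such $\Lambda$. This gives $L_t(\hat x_t)\le(1+8\varepsilon)L_t^*$, including when $L_t^*=0$.

Since $\xi_i\le\alpha\omega_i$, the number of queries is $O(\alpha D)$. Solving (2) for $\alpha$ gives the stated bounds. ∎

## Appendix C: Proof of the Upper Bound for $p=2$

Here $M_t=A_t^\top A_t$. The excess loss of a copy of (3) is $\mathcal E_t=\|x_t-x_t^*\|_t^2$.

**Lemma 10.** *For $\alpha\ge2$, we have $\mathbb E_t\mathcal E_t\le\mathcal E_{t-1}+\frac2\alpha(L_t^*-L_{t-1}^*)$.*

*Proof.* Let $Z_t=\sum_{i\le t}a_i(\hat b_i-b_i)$, so that $\mathcal E_t=Z_t^\top M_t^+Z_t$. Since $\mathbb E_t\hat b_t=b_t$,
$$\mathbb E_t\mathcal E_t=Z_{t-1}^\top M_t^+Z_{t-1}+\Big(\frac1{q_t}-1\Big)\big(b_t-\langle a_t,x_{t-1}\rangle\big)^2a_t^\top M_t^+a_t.$$
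If $q_t=1$, this is at most $\mathcal E_{t-1}$, because $Z_{t-1}$ lies in the range of $M_{t-1}\preceq M_t$.

Otherwise $q_t=\alpha w_t$ and $\tau_t\le w_t$. Put $f=\langle a_t,x_{t-1}-x_{t-1}^*\rangle$ and $r=b_t-\langle a_t,x_{t-1}^*\rangle$. The Sherman–Morrison formula gives
$$Z_{t-1}^\top M_t^+Z_{t-1}=\mathcal E_{t-1}-\frac{f^2}{1+\tau_t},\qquad a_t^\top M_t^+a_t=\frac{\tau_t}{1+\tau_t},\qquad L_t^*-L_{t-1}^*=\frac{r^2}{1+\tau_t}.$$
The variance term is at most $(2r^2+2f^2)/(\alpha(1+\tau_t))$, and the claim follows. ∎

*Proof of Theorem 3 for $p=2$.* Use the gaps and scales of Appendix B with $\beta=1/(100\alpha)$ and $\nu=\delta/(8\alpha Kn^2)$. Superscripts index the copies. We need three events.

(a) By Lemma 10, $\mathcal E_t^k=0$ whenever $L_t^*=0$. With $0/0=0$, the ratio $\mathcal E_t^k/L_t^*$ increases in expectation by at most $1$ per round. Markov's inequality and a union bound show that, with probability at least $1-\delta$,
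$$\mathcal E_t^k\le(Kn^2/\delta)L_t^*\qquad\text{for all }k,t.$$

(b) We have $\mathbb E_te^{\xi_t^k}\le e^{2q_t}$, and the probabilities of all coins in one gap sum to at most $K/100$. Hence, except with probability $e^{K/50-K/8}\le e^{-K/10}$, at most $K/8$ copies make a query in a given gap.

(c) Fix $(g,j)$, and suppose $c_g<\infty$. Put $\Lambda=\Lambda_{g,j}$, and let $\mathcal K$ be the set of copies with $\mathcal E^k_{c_g-1}\le\Lambda/\alpha$. Starting at $t=c_g-1$, consider
$$\prod_{k\in\mathcal K}\Big(1+\frac{\alpha\mathcal E_t^k+2(\Lambda-L_t^*)}{30\Lambda}\Big),$$
stopped just before $L_t^*$ exceeds $\Lambda$. This stopping rule is predictable. By Lemma 10 and the conditional independence of the coins, the product is a nonnegative supermartingale. Its initial value is at most $1.1^K$.

If $3K/8$ copies in $\mathcal K$ have $\mathcal E_t^k>60\Lambda/\alpha$, the product is at least $3^{3K/8}$. By Ville's maximal inequality, the probability that this ever happens before stopping is at most $e^{-K/10}$.

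There are at most $(D/\beta+1)(1+\log_2(1/\nu))$ relevant pairs $(g,j)$, and $\log_2n\le D$. Taking $K=\lceil C\ln\frac D{\varepsilon\delta}\rceil$ for a large constant $C$ therefore makes all these events hold with probability $1-O(\delta)$.

We next bound the effect of a gap. Let $c=c_{g-1}\le t'<c_g$. Part 1 of Lemma 1 gives $\sum_{c<i\le t'}\langle a_i,x\rangle^2\le\beta\|x\|_{t'}^2$, and hence $\|x\|_{t'}^2\le2\|x\|_c^2$. For $z=x_{t'}^*-x_c^*$, the normal equations give
$$\|z\|_c^2=\sum_{c<i\le t'}\langle a_i,z\rangle\big(b_i-\langle a_i,x_{t'}^*\rangle\big)\le\sqrt{\beta L_{t'}^*}\,\|z\|_{t'}.$$
Thus $\|z\|_{t'}^2\le4\beta L_{t'}^*$. A copy that makes no query in the gap keeps $x_{t'}=x_c$. For such a copy,
$$\mathcal E_{t'}\le4\mathcal E_c+8\beta L_{t'}^*.\tag{17}$$

Now fix $t$. If $L_t^*=0$, every copy is optimal. Otherwise let $\Lambda$ be the smallest scale that is at least $L_t^*$. Choose $g$ by (12), and put $t'=\min\{t,c_g-1\}$. By (a), (b), and (17), all but at most $K/8$ copies satisfy
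$$\mathcal E_{t'}^k\le4(Kn^2/\delta)\nu\Lambda+8\beta\Lambda\le\Lambda/\alpha.$$
If $c_g>t$, then $t'=t$. If $c_g\le t$, then (13) lets us apply (c). In both cases more than half of the copies satisfy
$$\mathcal E_t^k\le\varrho^2:=120L_t^*/\alpha.$$

These copies are within $2\varrho$ of each other. The ball chosen by the learner therefore has radius at most $2\varrho$ and contains one of them. Hence $\|\hat x_t-x_t^*\|_t^2\le9\varrho^2=\varepsilon L_t^*$.

The exponential bound in (b) also shows that at most $2K\alpha D+\ln(1/\delta)$ labels are queried, with probability at least $1-\delta$. ∎

## Appendix D: Proof of the Lower Bound

*Proof of Theorem 4.* The stream has $N=dJ$ blocks of $m$ rounds, with $J$ and $m$ specified below. The blocks are indexed by $(j,i)$, with $0\le j<J$ and $1\le i\le d$, in lexicographic order. All points in block $(j,i)$ equal $\lambda_j\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector and $1\le\lambda_j\le\sqrt\kappa$. The online condition number is therefore at most $\sqrt{n\kappa}\le\kappa$.

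Each block has an independent uniform sign $\sigma$ and a deterministic magnitude $Y$. Given $\sigma$, its labels are independent and identically distributed. Put $\vartheta=\sum_{j'<j}(\lambda_{j'}/\lambda_j)^p$, and let $z=\langle x,\mathbf e_i\rangle/Y$.

We first compute the loss at the end of a block as if all earlier labels were zero. The other coordinates then contribute nonnegative terms that vanish at zero, so we may ignore them.

*Blocks for $p<2$.* Let $\lambda_j=4^j$ and $J=\lfloor\log_{16}\kappa\rfloor$, so that $\vartheta\le1/3$. For a parameter $\gamma\le1/16$, a label equals $\lambda_jY$ with probability
$$(1+\vartheta)(1/2+\sigma\gamma)\in[1/4,3/4],$$
and equals zero otherwise. Write the empirical frequency of nonzero labels as $(1+\vartheta)(1/2+\psi)$. The loss is proportional to
$$f(z)=(1/2-\psi)|z|^p+(1/2+\psi)|z-1|^p.$$

Call the block *typical* if $\sigma\psi\ge\gamma/2$, and call $z$ *wrong* if $\sigma(z-1/2)\le0$. In a typical block, convexity gives $f(z)\ge f(1/2)=2^{-p}$ for every wrong $z$.

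For $p=1$ we have $\min f\le(1-\gamma)/2$. For $p>1$, Taylor expansion gives
$$f(1/2+\sigma u)\le2^{-p}\big(1-c\gamma u+O(u^2)\big)\qquad(0\le u\le1/4),$$
so $\min f\le2^{-p}(1-c'\gamma^2)$, where $c,c'>0$ depend on $p$. We can thus ensure $\min f\le2^{-p}(1-2\varepsilon)$ with $\gamma\asymp\varepsilon$ for $p=1$, and with $\gamma\asymp\sqrt\varepsilon$ for $p>1$.

Take $m=\lceil2\gamma^{-2}\ln(N/\delta)\rceil$. The divergence between the two label distributions is at most $I=40\gamma^2$.

*Blocks for $p=2$.* Let $\lambda_j=(1+64\varepsilon)^{j/2}$ and $J=\lfloor\ln\kappa/(64\varepsilon)\rfloor$, so that $\vartheta\le1/(64\varepsilon)$. A label equals $\lambda_jY$ times a random sign of mean $\sigma/2$. If $\psi$ is the empirical mean of these signs, the loss is proportional to
$$f(z)=1-2\psi z+(1+\vartheta)z^2.$$

Call the block typical if $\sigma\psi\ge1/4$, and call $z$ wrong if $\sigma z\le0$. In a typical block every wrong $z$ has $f(z)\ge1$. On the other hand, for $\varepsilon\le1/64$,
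$$\min f\le1-\frac1{16(1+\vartheta)}\le1-2\varepsilon.$$
Take $m=\lceil32\ln(N/\delta)\rceil$. The divergence between the two label distributions is at most $I=1$.

In both constructions $Nm\lesssim Q^*$, so the blocks fit into $n$ rounds. By Hoeffding's inequality, some block is atypical with probability at most $\delta$.

Restoring the earlier labels changes the $p$-th root of the loss by at most their $\ell_p$ norm, uniformly in $x$. We choose the magnitudes $Y$ to grow fast enough that, at the end of a typical block, every wrong $z$ still has loss greater than $1+\varepsilon$ times the optimum.

*The stopping rule.* At the end of a block, let $\pi_+$ and $\pi_-$ be the posterior probabilities of its sign, given the learner's observations and internal randomness. They depend only on the labels queried in this block, so the adversary can compute them. It stops with probability $\min\{\pi_+,\pi_-\}/\pi_\sigma$. After stopping, or after the last block, it sends zero points with zero labels.

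Given the learner's view, the probability that the sign is $\sigma$ and the adversary stops equals $\min\{\pi_+,\pi_-\}$, for either value of $\sigma$. Conditionally on stopping, the sign is therefore uniform, and the final output is wrong with probability at least $1/2$. The learner's guarantee implies
$$\delta\ge\tfrac12\Pr[\text{stop}]-\delta.$$
So $\Pr[\text{stop}]\le4\delta$, and every block is reached with probability at least $1/2$.

Condition on reaching block $k$. Let $Q_k$ be the expected number of queries in it, and let $\mathbb P_\pm$ be the laws of the learner's view at its end under the two signs. The chain rule gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le2IQ_k$. The conditional probability of stopping at this block is
$$\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}\ge\tfrac12e^{-2IQ_k},$$
where the first step is the Bretagnolle–Huber inequality [21, Lemma 2.6].

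The expected total number of queries satisfies $Q\ge\frac12\sum_kQ_k$. By Jensen's inequality,
$$4\delta\ge\frac14\sum_{k\le N}e^{-2IQ_k}\ge\frac N4e^{-4IQ/N},\qquad\text{so}\qquad Q\ge\frac N{4I}\ln\frac N{16\delta}.$$
Since $\kappa\ge n$, we have $N\asymp D$ for $p<2$ and $N\asymp D/\varepsilon$ for $p=2$. Together with $\delta\le1/32$, this gives $Q\gtrsim Q^*$. ∎

## Appendix E: Background

*Proof of Lemma 1.* If $w_t=1$, then $M_t\succeq u_tu_t^\top$. Otherwise $\tau_t\le w_t^{2/p}$, and the Cauchy–Schwarz inequality gives $\langle u_t,x\rangle^2\le x^\top M_{t-1}x$. This proves part 1.

For part 3, let $Z^2=x^\top M_tx=\sum_{i\le t}w_i\langle u_i,x\rangle^2$. By part 1, $|\langle u_i,x\rangle|\le Z$ for $i\le t$. For $p\le2$ this gives $Z^2\le Z^{2-p}\|A_tx\|_p^p$, so $Z\le\|A_tx\|_p$. For $p>2$, Hölder's inequality and part 2 give $Z\le R\|A_tx\|_p$.

For part 2, follow the product of the nonzero eigenvalues of $M_t$. A round that increases the rank has $w_t=1$. It multiplies the product by the squared distance from $a_t$ to the span of the earlier points, which is at least $\|A_n\|^2/\kappa^2$. Any other round multiplies the product by $1+w_t^{1-2/p}\tau_t\ge1$, and this factor is at least $1+w_t\ge2^{w_t}$ if $w_t>1/n$.

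Since $\|M_n\|\le n\|A_n\|^2$, the rounds with $w_t>1/n$ that do not increase the rank have total weight at most $d\log_2(n\kappa^2)$. The remaining rounds have total weight at most $d+1$. The sum is at most $D$. ∎

*Proof of Lemma 6.* For real $x$ we have $(1+x+x^2/2)(1-x+x^2/2)\ge1$ and $0<1-x+x^2/2\le e^{-x+x^2/2}$. Hence $e^{x-x^2/2}\le1+x+x^2/2$. It follows that, for each $g$,
$$Z_t(g)=\exp\sum_{i\le t}\Big(\eta_if_i(g)-\tfrac12\big(\eta_i^2+\mathbb E_i\eta_i^2\big)f_i(g)^2\Big)$$
is a nonnegative supermartingale starting at $1$. So is $\mathbb E_\pi Z_t$, which by Ville's inequality stays below $1/\delta$ with probability at least $1-\delta$. The Donsker–Varadhan inequality
$$\mathbb E_\rho\ln Z_t\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi Z_t$$
and (1) complete the proof. ∎

*Proof of Lemma 7.* The variable $Z=\alpha\eta_tf_t/\bar f$ has conditional mean zero and lies in $[-1,1]$. By (1),
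$$\mathbb E_te^Z\le1+\mathbb E_tZ^2\le e^{\alpha w_tf_t/\bar f}.$$
Apply Ville's inequality to $\exp\big(\frac\alpha{\bar f}\sum_{i\le t}(\eta_i-w_i)f_i\big)$. ∎
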